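# LOCAL RESOLVABILITY OF COMPLEXITY REGULARIZATION, WITH APPLICATION TO NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The index of resolvability bounds the error of a complexity regularization estimator on the average over the whole input space. We ask whether the same estimator obeys, on each region, the index belonging to that region alone. For the linear penalty, on lists in which one function can be spliced into another, it does so up to one term: the excess of the two-part code over the mixture code for the data *outside* the region. This term cannot be dropped in general. It disappears when the complexities are randomized. For digital inputs it is logarithmic for Kolmogorov complexity, and also for a recoding of any given list. Thus a single penalized least squares fit can compete on all regions at once with the best network for each region, at the fast rate and with leading constant one. The square-root penalty is shown not to be local.

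## 1. Introduction

Barron (1991) selects a function from a countable list by minimizing the empirical loss plus a penalty for description length. He bounds the risk by the index of resolvability, the best available sum of approximation error and complexity per observation. Both quantities refer to the entire input space.

Suppose the target is simple on a region $A$ and complicated elsewhere. The index is then governed by the complicated part, and the bound permits all of the error to fall on $A$. A statistician interested only in $A$ would get a far better guarantee by discarding the other observations. Does the estimator fitted to all the data achieve that guarantee without being told which region is of interest?

We show that it can fail to, even when the list contains the target. We identify the quantity responsible, and we show that a change of code lengths removes the failure.

For squared error the outcome is as follows. Let responses and candidate functions lie in $[0,1]$, and let each input be recorded with $\ell$ bits. Start with any codes $C_0(f)$ for functions and $C_0(A)$ for regions, which may overlap. There is a fixed list, with fixed complexities, whose penalized least squares estimator $f_n$ satisfies

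$$r(f_n\mid A)\le r(f\mid A)+c\,\frac{C_0(f)+C_0(A)+\ln(n\ell/\varepsilon)}{N_A}\quad\text{for all } f \text{ and } A \tag{1}$$

with probability at least $1-\varepsilon$, under every distribution. Here $r(\cdot\mid A)$ is the mean squared distance from the regression function given $X\in A$, $N_A$ counts the observations in $A$, and $c$ is an absolute constant. Least squares penalized by Kolmogorov complexity also has this property.

The resolvability bounds of Barron and Cover (1991), Barron, Birgé and Massart (1999) and Zhang (2006) are global, as are the network bounds of Schmidt-Hieber (2020). Local bounds for global fits have relied on special structure. Examples are the wavelet and tree priors of Hoffmann, Rousseau and Schmidt-Hieber (2015) and Ročková and Rousseau (2024). Closest in aim is Schmidt-Hieber and Zamolodtchikov (2024), who use local perturbations to obtain local rates for least squares over Lipschitz functions of one variable. Banerjee and Sarkar (2026) make networks locally adaptive by comparing fits on neighborhoods of a query point. Lattimore, Hutter and Gavane (2011) study the related problem of predicting a deterministic part of an otherwise arbitrary sequence. We know of no earlier local bound for a penalized fit over a general list.

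Guarantees on many regions at once are also the goal of multi-group learning (Rothblum and Yona 2021, Tosh and Hsu 2022, Okoroafor 2026). Ardeshir et al. (2026) obtain fast rates by empirical minimization under a realizability assumption, and Sun et al. (2026) study more general conditions for fast rates. For squared error, averaging the successive predictions of an online specialist algorithm (Freund et al. 1997, Chernov and Vovk 2009) gives bounds like (1) in expectation. Our contribution is that (1) holds for the minimizer of one ordinary penalized criterion, with high probability, and with no realizability, margin or design condition.

### EXAMPLE 1.1: ARTIFICIAL NEURAL NETWORKS

Let a network be a finite sequence of nodes, the last being the output. Each node applies a nonlinearity to a rational affine combination of inputs and earlier nodes. We allow the logistic function, the unit step, the clipped square $\min(u^2,1)$, and the ramp $h(u)=\min(1,\max(0,u))$. Describe the nodes in order by a prefix code. A connection to the node $j$ places back is addressed with $O(1+\log j)$ bits. Let $C(g)$ be $\ln 2$ times the length of the description of $g$.

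Suppose the network $a$ computes the indicator of $A$. Append to $g$ the nodes of $f$ and $a$, followed by

$$u=h(f+a-1),\qquad v=h(g+a-1),\qquad h(g+tu-tv), \tag{2}$$

where $t$ is $1$ or $1/2$. The result equals $(1-t)g+tf$ on $A$ and $g$ elsewhere. The operation is one-to-one on descriptions, and it adds at most

$$C(f)+C(a)+O\big(\ln(C(f)+C(a))\big) \tag{3}$$

to the complexity, *however large $g$ is*. This is the only property of networks that our theorems use.

With randomized complexities, this code gives (1) for arbitrary real inputs, with $\ln(1/\varepsilon)$ in place of $\ln(n\ell/\varepsilon)$. For digital inputs, the recoding in Section 4 gives (1) for a deterministically selected network. In either case, if the target agrees with a fixed network on a fixed region of positive probability that a network describes, its mean squared error there is $O((\ln n)/n)$, provided $\ell$ is at most polynomial in $n$. The target may be arbitrary elsewhere.

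### EXAMPLE 1.2: VARYING SMOOTHNESS AND CHANGE OF DESIGN

Let $A\subset[0,1]^d$ be a dyadic cube of side $\tau\ge1/n$ on which the target has bounded Hölder norm of order $s$. The indicator of $A$ is a network of complexity $O(\ln n)$. So is the clipped Taylor polynomial with coefficients rounded to multiples of $1/n$, since a product is a difference of squares. With $\varepsilon=1/n$, the estimators of Example 1.1 therefore satisfy

$$r(f_n\mid A)=O\Big(\tau^{2s}+\frac{\ln n}{N_A}\Big) \tag{4}$$

on all such cubes at once. The order $s$ is unknown and may vary from place to place.

When $N_A$ is of order $n\tau^d$, the best side gives $((\ln n)/n)^{2s/(2s+d)}$. Barron (1991) obtains this rate for the integrated error, where the logarithm is superfluous. For the worst cube of this size the logarithm is necessary, by the usual argument for the supremum norm (see Stone 1982).

Now suppose predictions are wanted under a new input distribution $Q$. Take any partition into such cubes on each of which $dQ/dP_X$ varies by a bounded factor. Then the mean squared error under $Q$ is at most a constant times the $Q$-weighted average of the bounds (4). No refitting or knowledge of $Q$ is needed.

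## 2. Loss Functions on a Region

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$. Let $d(Y,f(X))$ be a distortion function, and let $f^*(x)$ minimize the expected distortion given $X=x$. A *region* is a measurable set of inputs. For a region of positive probability put

$$r(f\mid A)=E\big[d(Y,f(X))-d(Y,f^*(X))\mid X\in A\big]. \tag{5}$$

For squared error this is $E[(f(X)-f^*(X))^2\mid X\in A]$. When $d(y,u)=-\ln p(y\mid u)$ for a family of positive densities, we also use

$$d_H^2(f\mid A)=E\Big[\int\big(\sqrt{p(y\mid f(X))}-\sqrt{p(y\mid f^*(X))}\big)^2\mu(dy)\ \Big|\ X\in A\Big].$$

Write $L(g)=\sum_i d(Y_i,g(X_i))$. It splits as $L_A(g)+L_{A^c}(g)$ according to whether $X_i\in A$. We abbreviate $N_A$ to $N$.

## 3. Complexity Regularization and the Local Index of Resolvability

A list $\Gamma$ is a countable set of entries, each representing a function. Repetitions are permitted. The complexities $C(g)$ may depend on $n$ but not on the data, and the weights $\pi(g)=e^{-C(g)}$ satisfy

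$$\sum_{g\in\Gamma}\pi(g)\le1. \tag{6}$$

Multiplied by $n$, the two criteria of Barron (1991) are

$$L(g)+\lambda\sqrt{nC(g)} \tag{7}$$

and

$$L(g)+\lambda C(g). \tag{8}$$

Let $f_n$ minimize (8). Let $\tilde f_n$ be drawn from $\Gamma$ with probabilities proportional to $\pi(g)e^{-L(g)/\lambda}$. This is the Gibbs estimator. As is well known, it can be obtained by minimizing (8) after subtracting independent standard Gumbel variables from the complexities.

**Definition:** For a function $f$, a region $A$ and $t\in\{1/2,1\}$, the corresponding *edit* of $g$ is $g+t1_A(f-g)$. A number $C_t(f,A)$ is a *cost* of the edit if there is a map $T:\Gamma\to\Gamma$ such that $Tg$ represents the edit of $g$ and

$$\sum_{g:\,Tg=g'}\pi(g)\le e^{C_t(f,A)}\pi(g')\quad\text{for all } g'\in\Gamma. \tag{9}$$

We fix a cost for each edit, taking it to be infinite if there is none. The *local index of resolvability* is

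$$R_N(A)=\inf_f\Big\{r(f\mid A)+\lambda\frac{C_1(f,A)}{N}\Big\}. \tag{10}$$

Condition (9) implies $C(Tg)\le C(g)+C_t(f,A)$, and the two are equivalent when $T$ is one-to-one. Thus (3) is a cost for networks. When $A$ is the whole space, the constant map shows that $C(f)$ is a cost for $t=1$, so (10) extends the usual index for (8).

**Definition:** The *coding gap* outside $A$ is

$$\Delta_A=\min_g\big\{C(g)+L_{A^c}(g)/\lambda\big\}+\ln\sum_g e^{-C(g)-L_{A^c}(g)/\lambda}. \tag{11}$$

This is the length of the two-part description of the outside data minus the length of their mixture description. It is nonnegative, and it is large when many entries describe those data about equally well. The choice among such entries has already been paid for, so the criterion is free to use it to fit the noise in $A$.

## 4. Bounds on the Local Risk

Let $E'$ denote expectation given the set $\{i:X_i\in A\}$ and all observations outside $A$. Conditional probabilities refer to the same conditioning. Bounds with $N=0$ are void.

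**Local Convergence Theorem:** *Let $\hat f=f_n$ and $\Delta=\Delta_A$, or let $\hat f=\tilde f_n$ and $\Delta=0$.*

*If the distortions lie in an interval of length $b$, then for every $\lambda>0$,*

$$E'r(\hat f\mid A)\le R_N(A)+\frac{\lambda\Delta}{N}+\frac{b^2}{2\lambda}. \tag{12}$$

*For squared error, suppose $Y$ and the listed functions lie in an interval of length $b$, and $\lambda\ge16b^2$. Then for every $f$ and $x>0$, with conditional probability at least $1-e^{-x}$,*

$$r(\hat f\mid A)\le r(f\mid A)+\frac{\lambda}{2N}\big(C_1(f,A)+2C_{1/2}(f,A)+\Delta+3x\big). \tag{13}$$

*The right side with $x=0$ bounds $E'r(\hat f\mid A)$.*

*For the log-likelihood distortion, suppose $p(y\mid f^*(x))$ is the true conditional density, and $\lambda\ge2$. Then*

$$E'd_H^2(\hat f\mid A)\le R_N(A)+\frac{\lambda\Delta}{N}. \tag{14}$$

The claim about randomized networks in Example 1.1 follows from (3), (13) and a union bound with $x=C(f)+C(a)+\ln(1/\varepsilon)$. The proofs of (12) and (13) use nothing about the outside observations except their independence of those inside. They may be corrupted in any manner that preserves it.

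The next theorem dispenses with randomization.

**Recoding Theorem:** *Consider squared error with values in $[0,1]$ and inputs in a set of $2^\ell$ points, where $n,\ell\ge2$. Let a list $\Gamma_0$ and a family of regions have complexities $C_0(f)$ and $C_0(A)$, each summable as in (6). Let $\Gamma$ consist of the functions obtained from $\Gamma_0$ by finitely many edits with these functions and regions.*

*There are complexities on $\Gamma$ satisfying (6), independent of the data and their distribution, such that for $f\in\Gamma_0$, every listed region, every sample and every $\lambda\ge1$,*

$$C(f)\le C_0(f)+\ln2,\qquad C_t(f,A)=C_0(f)+C_0(A)+\ln8,\qquad \Delta_A\le c\ln(n\ell). \tag{15}$$

*Consequently (1) holds for the minimizer of (8) with $\lambda=16$.*

*Inequality (1) also holds if $\Gamma$ consists of all rational-valued functions from $\{0,1\}^\ell$ to $[0,1]$, all regions are allowed, and $C=C_0$ is $\ln2$ times prefix Kolmogorov complexity. The constant then depends on the universal machine.*

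The last theorem gives two ways in which a hard region spoils an easy one.

**Contamination Theorem:** *(i) For squared error there are a distribution with $Y\in\{0,1\}$, and a region $A$ of probability $1/2$ on which $f^*$ equals the constant $f_0=1/2$, with the following property. For any $\lambda>0$, $m\ge1$ and $n\ge(12\lambda+4)m$, some list contains $f^*$, has $C_t(f_0,A)=6\ln2$ and $\Delta_A\le(m+3)\ln2$, and yet*

$$E[r(f_n\mid A)\mid N]\ge2^{-12}\,m/N\qquad\text{for } n/4\le N\le3n/4. \tag{16}$$

*(ii) Consider the zero-one distortion, with $Y\in\{0,1\}$ and predictions thresholded at $1/2$. For each $\lambda>1/\sqrt2$ there is $c>0$ such that the following holds. Let $A$ have $m$ points and $A^c$ have $M$ points, where $m\le cM$ and $M\le cn$. Suppose every $\{0,1\}$-valued function $f$ is listed with $C(f)\le2M$ and $C_1(f,A)\le m$. Then for some distribution with $P(A)=1/2$ and $f^*=1$ on $A$, the minimizer $f_n^{(1)}$ of (7) satisfies*

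$$E\,r(f_n^{(1)}\mid A)\ge c\sqrt{m/n}. \tag{17}$$

Part (i) shows that the term $\Delta/N$ in (13) is of the right order for each fixed $\lambda$. With $m$ proportional to $n$, the local risk does not tend to zero, although the local index is $O(1/n)$.

Part (ii) applies to Kolmogorov complexity when $n$ is large, $m$ and $M$ are suitable multiples of $n$, and $A$ is an initial segment of the inputs. So a small gap does not make (7) local. For bounded distortions one can instead use (8) with $\lambda$ of order $\sqrt n$ and appeal to (12), at the price of a bound linear in the complexity.

These results concern averages over regions and give no bound at individual points. They do not address computation. We have not determined whether the unmodified network code has a small gap.

## 5. Proof of the Local Convergence Theorem

The idea is that the outside data supply new complexities, which are fixed as far as the inside data are concerned. Priors built from part of a sample are familiar in PAC-Bayesian analysis (Ambroladze, Parrado-Hernández and Shawe-Taylor 2006), and the change of measure (19) is standard (see Zhang 2006). Here the sample is split only in the proof, differently for each region.

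Under the conditioning, the $N$ inside observations are independent with the law of $(X,Y)$ given $X\in A$. Define a probability on $\Gamma$ by

$$\rho(g)\propto\pi(g)e^{-L_{A^c}(g)/\lambda}.$$

It is fixed by the conditioning, and its largest mass is $e^{-\Delta_A}$. Fix $f$ with $K=C_1(f,A)$ finite, and let $T$ be the map in (9). Put

$$D(g)=L_A(g)-L_A(f),\qquad \delta(g)=r(g\mid A)-r(f\mid A).$$

Let $q$ be the law of $\hat f$ given the sample, a point mass in the case of $f_n$. Put $I=\ln\big(q(\hat f)/\rho(\hat f)\big)$. We claim that

$$I+D(\hat f)/\lambda\le K+\Delta. \tag{18}$$

Note that $L_{A^c}(Tg)=L_{A^c}(g)$ and $D(Tg)=0$ for every $g$.

For $f_n$, the left side of (18) is the minimum over $g$ of $-\ln\rho(g)+D(g)/\lambda$. If $g_0$ maximizes $\rho$, then (9) gives $\rho(Tg_0)\ge e^{-K-\Delta_A}$. Taking $g=Tg_0$ proves the claim.

For $\tilde f_n$, the left side equals $-\ln\sum_g\rho(g)e^{-D(g)/\lambda}$, which is at most $-\ln\rho(T\Gamma)$. Multiply (9) by $e^{-L_{A^c}(g')/\lambda}$ and sum over $g'\in T\Gamma$. This gives $\rho(T\Gamma)\ge e^{-K}$, and the claim again follows.

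Next let $U(g)$ be random variables with $E'e^{U(g)}\le1$ for each $g$. Then

$$E'e^{U(\hat f)-I}\le\sum_g\rho(g)E'e^{U(g)}\le1. \tag{19}$$

Combining (18) and (19), we have

$$E'e^{W}\le1,\qquad\text{where } W=U(\hat f)+D(\hat f)/\lambda-K-\Delta. \tag{20}$$

In particular $E'W\le0$, by Jensen's inequality. It remains to choose $U$.

### 5.1. BOUNDED LOSS FUNCTION CASE

Each summand of $D(g)$ has mean $\delta(g)$ and lies in $[-b,b]$. By Hoeffding's lemma we may take

$$U(g)=\frac{N\delta(g)-D(g)}{\lambda}-\frac{Nb^2}{2\lambda^2}.$$

Then $E'W\le0$ reads $E'\delta(\hat f)\le\lambda(K+\Delta)/N+b^2/(2\lambda)$. The infimum over $f$ gives (12).

### 5.2. SQUARED ERROR CASE

Rescale so that the interval is $[0,1]$, and put $\eta=2/\lambda\le1/8$. For one observation let

$$u=|g(X)-f(X)|,\qquad z=\eta\big((Y-g(X))^2-(Y-f(X))^2\big).$$

Then $|z|\le\eta u(2-u)\le u/4$, so that

$$-\ln(1-z)-z\le\frac{z^2}{2(1-|z|)}\le2\eta^2u^2\,\frac{(1-u/2)^2}{1-u/4}\le\frac{\eta u^2}{4}.$$

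Thus $e^{-z-\eta u^2/4}\le1-z$. Given $X\in A$, the right side has mean $1-\eta\delta(g)\le e^{-\eta\delta(g)}$. Writing $G(g)=\sum_{X_i\in A}(g(X_i)-f(X_i))^2$, we may therefore take $U(g)=\eta\big(N\delta(g)-D(g)-G(g)/4\big)$. This gives

$$W=\frac{2N\delta(\hat f)}{\lambda}-\frac{D(\hat f)+G(\hat f)/2}{\lambda}-K-\Delta. \tag{21}$$

To remove the middle term we compare with a midpoint, as in the star estimator of Audibert (2007) and its analysis by Liang, Rakhlin and Sridharan (2015). Let $T'$ be the map for $t=1/2$, with finite cost $K'$. The parallelogram identity gives

$$L(g)-L(T'g)=D(g)/2+G(g)/4.$$

Put $W'=\big(L(\hat f)-L(T'\hat f)\big)/\lambda-K'$. For $f_n$ we have $W'\le0$, because $f_n$ minimizes (8) and $C(T'f_n)\le C(f_n)+K'$. For $\tilde f_n$, the expectation of $e^{W'}$ given the sample is

$$e^{-K'}\frac{\sum_g\pi(g)e^{-L(T'g)/\lambda}}{\sum_g\pi(g)e^{-L(g)/\lambda}},$$

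which is at most one by (9). In both cases $E'e^{W'}\le1$.

By convexity, $E'\exp\big((W+2W')/3\big)\le1$. By (21),

$$W+2W'=2N\delta(\hat f)/\lambda-K-2K'-\Delta.$$

Markov's inequality now yields (13), and Jensen's inequality yields the bound on the expectation.

### 5.3. LIKELIHOOD CASE

Since $\lambda\ge2$, Jensen's inequality gives

$$E\Big[\Big(\frac{p(Y\mid g(X))}{p(Y\mid f^*(X))}\Big)^{1/\lambda}\ \Big|\ X\in A\Big]\le\big(1-\tfrac12d_H^2(g\mid A)\big)^{2/\lambda}\le e^{-d_H^2(g\mid A)/\lambda}.$$

The same bound on $A^c$ and on the whole space shows that the normalizing sums above are almost surely finite. Hence the required minima exist. We may take

$$U(g)=\big(Nd_H^2(g\mid A)-L_A(g)+L_A(f^*)\big)/\lambda.$$

Since $E'[L_A(f)-L_A(f^*)]=Nr(f\mid A)$, which we may assume finite, the inequality $E'W\le0$ gives (14). ∎

## 6. Proof of the Recoding Theorem

We arrange that whenever many entries fit some data, one short entry fits them too. For Kolmogorov complexity this principle is due to Vereshchagin and Vitányi (2010). We need it to hold together with (9).

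Call $S\subset\Gamma$ a *level set* if it has the form

$$S=\Big\{g:\ \sum_{i\le n'}(y_i-g(x_i))^2\le k\Big\},$$

where $n',k\in\{0,\dots,n\}$ and the $y_i\in[0,1]$ are multiples of $1/n$. There are at most $J=(n+1)\big(2^\ell(n+1)+1\big)^n$ level sets, so $\ln J$ is bounded by a polynomial in $n\ell$.

Call $\pi$ *$V$-thin* if every level set with $\pi(S)\ge e^{-n}\pi(\Gamma)$ contains an entry of weight at least $\pi(S)/V$.

### 6.1. THINNESS BOUNDS THE GAP

Round the outside responses to the nearest multiples of $1/n$, and let $L'$ be the resulting outside loss. Then $|L'-L_{A^c}|\le1$. Put $S_k=\{g:L'(g)\le k\}$ and $w=\max_g\pi(g)e^{-L'(g)/\lambda}$.

If $\pi(S_k)\ge e^{-n}\pi(\Gamma)$, thinness gives

$$e^{-k/\lambda}\pi(S_k)\le Vw. \tag{22}$$

This applies to $S_n=\Gamma$. For the remaining $k$ we have $\pi(S_k)\le e^{-n/\lambda}\pi(S_n)$, so (22) holds for them as well. Grouping the entries by $k=\lceil L'(g)\rceil$, we find

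$$\sum_g\pi(g)e^{-L'(g)/\lambda}\le e(n+1)Vw.$$

Undoing the rounding changes the gap by at most $2$. Hence

$$\Delta_A\le3+\ln\big((n+1)V\big). \tag{23}$$

### 6.2. CONSTRUCTION OF THE CODE

For a measure $\nu$ on $\Gamma$ of mass at most one, let $\nu^\#$ be the measure that the Lemma below assigns to it, for the family of level sets. Let $T_{f,A,t}\nu$ be the image of $\nu$ under an edit, and define

$$\mathcal E\nu=\tfrac12\sum_{f\in\Gamma_0}\sum_A\sum_te^{-C_0(f)-C_0(A)}\,T_{f,A,t}\nu.$$

Both measures have mass at most one. Let $\nu_0$ be the probability proportional to $e^{-C_0}$ on $\Gamma_0$, and set

$$\nu_{k+1}=\tfrac12\big(\mathcal E\nu_k+\nu_k^\#\big),\qquad \pi=\sum_{k\ge0}2^{-k-1}\nu_k. \tag{24}$$

Then $\pi$ is positive on $\Gamma$ and has mass between $1/2$ and $1$. Moreover $\pi\ge\nu_0/2$ and $\mathcal E\pi\le4\pi$. These give the first two assertions of (15).

Let $S$ be a level set with $\pi(S)\ge e^{-n}/2$. The terms with $k\ge4n$ contribute at most $2^{-4n}\le\pi(S)/2$ to its weight. Hence some $k<4n$ has

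$$2^{-k-1}\nu_k(S)\ge\pi(S)/(8n).$$

In particular $\nu_k(S)\ge e^{-n}/(8n)$. The Lemma supplies $g\in S$ with $\nu_k^\#(g)\ge\nu_k(S)/V_0$, where $V_0$ is a fixed polynomial in $n\ell$. Therefore

$$\pi(g)\ge2^{-k-3}\nu_k^\#(g)\ge\pi(S)/(32nV_0).$$

So $\pi$ is $32nV_0$-thin, and (23) gives the last assertion of (15).

Finally, apply (13) with $x=C_0(f)+C_0(A)+\ln(1/\varepsilon)$ and sum the exceptional probabilities over $f$ and $A$. This gives (1).

### 6.3. KOLMOGOROV COMPLEXITY

We use the coding theorem (see Li and Vitányi 2008, Chapter 4). It states that a measure on finite objects, of mass at most one and computably approximable from below, is at most a constant times $e^{-C}$. The measure $\pi=e^{-C}$ is itself approximable from below.

Applied to $\mathcal E\pi$, summed over $\ell$, the theorem shows that $C(f)+C(A)+O(1)$ is a cost for each edit. Applied to $\sum_{n,\ell\ge2}(n\ell)^{-2}\pi^\#$, it shows that $\pi$ is at least a constant times $(n\ell)^{-2}\pi^\#$.

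Also $\pi(\Gamma)$ is at least a constant times $\ell^{-2}$, because $\Gamma$ contains the zero function. The Lemma now shows that $\pi$ is $V$-thin with $V$ polynomial in $n\ell$, and (1) follows as before. ∎

**Lemma:** *Let $S_1,\dots,S_J$ be subsets of a countable set, and put $B=2+2\ln J$. For every measure $\nu$ of mass at most one there is a measure $\nu^\#$ of mass at most one such that each $S_i$ with $\nu(S_i)>0$ contains a point $g$ with*

$$\nu^\#(g)\ge\frac{\nu(S_i)}{2B^2\big(2+\log_2(B/\nu(S_i))\big)^2}. \tag{25}$$

*If membership in the sets is decidable and $\nu$ is computably approximable from below, then so is $\nu^\#$, uniformly in these data.*

**Proof of the Lemma:** We use a potential of the kind familiar from online set cover (Alon et al. 2009). Fix $p=2^{-j}$ with $j\ge1$. Lay down $\nu$ as a sequence of point masses, each at most $p$. We shall mark some points. Call a set *live* while it contains no marked point. Each set starts with weight one, and $\Phi$ is the total weight of the live sets.

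Suppose mass $\alpha$ arrives at $g$ while some set is live. If the live sets containing $g$ have total weight at least $p\Phi$, mark $g$. Otherwise multiply their weights by $1+\alpha/p$.

A mark multiplies $\Phi$ by at most $e^{-p}$. Any other step multiplies it by at most $1+\alpha$. After $k$ marks, therefore, $\Phi\le Je^{1-pk}$. Since $\Phi\ge1$ just before each mark, there are at most $1+(1+\ln J)/p\le B/p$ marks.

Next, $1+z\ge2^z$ on $[0,1]$. So a set that stays live forever has $2^{\nu(S_i)/p}\le eJ$, and hence $\nu(S_i)<Bp$.

Give mass $2^{-j}/(Bj(j+1))$ to each point marked in run $j$, and let $\nu^\#$ be the sum over $j$. Its total mass is at most one. Given $S_i$, take the least $j$ with $B2^{-j}\le\nu(S_i)$. Run $j$ marks a point of $S_i$, and $2^{-j}>\nu(S_i)/(2B)$. This gives (25).

When the arriving masses are rational, the marking rule uses only rational arithmetic, and no mark is ever withdrawn. This proves the last assertion. ∎

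## 7. Proof of the Contamination Theorem

### 7.1. THE LINEAR PENALTY

Let $X$ be uniform on $[-1,1]$ and let $A=(0,1]$. Let $Y=1$ off $A$, and let $Y$ be a fair coin on $A$. Divide $A$ into $m$ equal cells, and put $\beta=\frac14\sqrt{m/n}$. For $\sigma\in\{-1,1\}^m$, let $g_\sigma$ equal $1$ off $A$ and $1/2+\beta\sigma_k$ on cell $k$.

The list consists of all expressions built from $f_0$ and the $g_\sigma$ by editing one expression with another, on $A$ or on $A^c$. Write them in prefix notation. Use three bits for each of the six kinds of symbol, and $m$ further bits for each $\sigma$. This is a prefix code, and the list contains $f^*$. Editing with $f_0$ costs $6\ln2$. Since $L_{A^c}(g_\sigma)=0$, we have $\Delta_A\le C(g_\sigma)=(m+3)\ln2$.

Condition on $N\in[n/4,3n/4]$. Let $Z_k$ be the sum of $Y_i-1/2$ over cell $k$, and choose $\sigma$ with $\sigma_kZ_k=|Z_k|$. Then

$$L_A(f_0)-L_A(g_\sigma)=2\beta\sum_k|Z_k|-N\beta^2,\qquad N\beta^2\le3m/64. \tag{26}$$

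An expression built from $f_0$ alone equals $f_0$, and has loss at least $n/16$ off $A$. Since $n/16>\lambda m\ln2+3m/64$, it has a larger criterion value than $g_\sigma$.

Every other expression has complexity at least $C(g_\sigma)$. Hence $L(f_n)\le L(g_\sigma)$, and so $L_A(f_n)\le L_A(g_\sigma)$. Write $1/2+\theta_k$ for the value of $f_n$ on cell $k$. Then

$$2\sum_k\theta_kZ_k\ge L_A(f_0)-L_A(f_n)\ge2\beta\sum_k|Z_k|-3m/64. \tag{27}$$

We have $EZ_k^2=v=N/(4m)\ge1/4$ and $EZ_k^4\le v/4+3v^2\le4v^2$. Hölder's inequality gives $E|Z_k|\ge\sqrt v/2$. The right side of (27) thus has expectation at least $m/16-3m/64=m/64$.

By the Cauchy–Schwarz inequality, the left side has expectation at most $(N\,E\sum_k\theta_k^2)^{1/2}$. Since $r(f_n\mid A)=\sum_k\theta_k^2/m$, this proves (16).

### 7.2. THE SQUARE-ROOT PENALTY

Here the hard region forces a large complexity, at which additional bits are cheap.

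By (6), at most $e^{M/16}$ entries have complexity at most $M/16$. A random binary pattern on $A^c$ differs from a given one in at most $M/4$ places with probability at most $e^{-M/8}$. Hence some pattern differs in more than $M/4$ places from the predictions of each such entry.

Let $X$ be uniform within each of $A$ and $A^c$, with $P(A)=1/2$. Let $Y$ follow this pattern on $A^c$. On $A$ let $Y=1$ with probability $1/2+\gamma$, where $\gamma=\sqrt{m/n}$. Every entry of complexity at most $M/16$ then has global regret above $1/8$.

Inequality (19) of Barron (1991), in natural logarithms and with $\lambda>1/\sqrt2$, bounds the expected global regret of $f_n^{(1)}$ by $\lambda\sqrt{C(f^*)/n}+\sqrt{2\pi/n}$, where $\pi$ is now the numerical constant. Therefore the event $F=\{C(f_n^{(1)})\le M/16\}$ satisfies

$$P(F)\le8\big(\lambda\sqrt{2M/n}+3/\sqrt n\big). \tag{28}$$

Off $F$, compare $f_n^{(1)}$ with its edit that follows the majority vote at each point of $A$. The edit raises the complexity by at most $m$. By concavity of the square root, it raises the penalty in (7) by at most $2\lambda m\sqrt{n/M}$. It can therefore remove at most that many training errors.

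Call a point of $A$ *misleading* if its zeros outnumber its ones by at least $\sqrt{n/m}$. Off $F$, it follows that $f_n^{(1)}$ predicts $1$ at no more than $2\lambda m\sqrt{m/M}$ misleading points.

At any point of $A$, the excess of zeros over ones is a sum of $n$ independent variables bounded by one. Its mean is $-\sqrt{n/m}$ and its variance is $n/(2m)-1/m$. By the central limit theorem, there is an absolute constant $p_0>0$ such that the point is misleading with probability at least $p_0$ once $n/m$ is large.

The expected fraction of $A$ on which $f_n^{(1)}$ predicts $0$ is consequently at least

$$p_0-2\lambda\sqrt{m/M}-P(F).$$

For small $c$ this exceeds $p_0/2$, by (28). The conditional regret is $2\gamma$ times that fraction, and (17) follows on taking $c\le p_0$. ∎
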